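# THE LINEAR CONVERGENCE OF THE GMED ITERATIVE ALGORITHM TO A LOCAL MAXIMIZER FOR GENERIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized minimum entropy deconvolution (GMED) iteration seeks a maximum of the varimax norm $V_2^p$, $p>2$, of a filtered signal. Tang and Wang proved that its limit points are stationary. We prove that, outside an exceptional set of signals and exponents, it converges linearly from every initial point, and that the limit is a strict local maximizer for almost every initial point. For each real $p>2$ the exceptional signals form a null set. For each nonzero signal there are at most $2^{Cn^2}$ exceptional exponents, where $n$ is the length of the output. Exceptions do occur: for $p=4$ and an explicit signal, one third of the initial filters converge sublinearly to a point of inflection. For Wiggins' iteration with several traces, we prove the same convergence for all nonzero traces and all but finitely many $p>2$.

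## §1 Introduction

Minimum entropy deconvolution (MED), introduced by Wiggins [1], chooses a linear filter that makes the output $Y\in\mathbb R^n$ of an observed signal $W\in\mathbb R^m$ as spiky as possible. Its generalized form maximizes

$$V_2^p(Y)=\frac{\sum_{i=1}^n|y_i|^p}{\big(\sum_{i=1}^n y_i^2\big)^{p/2}},\qquad p>2, \tag{1.1}$$

and MED is the case $p=4$. Tang and Wang [2] started from the observation that in practice the MED iteration always reaches a maximizer, and raised the question of exceptions. They proved that (1.1) increases along the GMED iteration and that every convergent subsequence tends to a stationary point. Their theorem gives no rate and does not distinguish maximizers from saddle points.

The iteration belongs to the family of power methods of Boyd [3] and Journée et al. [4], about which more is now known. Uschmajew [5] used the Łojasiewicz inequality to prove that the whole sequence of the higher-order power method converges. Kileel and Pereira [6] did so for the shifted symmetric method, which includes GMED for even $p$. For their objective they also showed that almost every initial point leads to a point satisfying the second-order necessary condition; see also [7]. Such a point may still be a degenerate saddle, and the convergence may be sublinear.

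Hu and Li [8] obtained linear convergence for generic tensors, and Hu [9] proved that the eigenvectors of a generic tensor are nondegenerate. These results do not apply to deconvolution. For even $p$, the tensors that arise form a special family with only $m$ parameters, however long the filter is. For other $p$, the numerator of (1.1) is not a polynomial.

In this paper we prove the following for one signal and a filter of any length $l\ge2$ (Theorem 4.1 and Example 4.1).

1. For **every real $p>2$** and almost every signal, the GMED sequence converges linearly from every initial point. Its limit is a strict local maximizer for an open set of initial points of full measure.
2. The same holds for **every nonzero signal** and all $p>2$ with at most $2^{Cn^2}$ exceptions. Here $C$ is an absolute constant.
3. Both conclusions can fail for an exceptional signal, even when $p=4$.

In §5 we extend statement 2, without the explicit count, to Wiggins' iteration for several traces. All maximizers obtained are local, and we make no claim about the global maximum.

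The new part of the work is the proof of nondegeneracy in §3. It rests on Ax's theorem [10] and on a theorem of Gallinaro on exponential sums [11]. Ax's theorem was applied to generic real powers by Bays, Kirby and Wilkie [12], and to the modes of Gaussian mixtures by Améndola and Rodriguez [13]. The passage from nondegeneracy to convergence in §4, including the convergence of the whole sequence, follows the known methods of [5–8].

## §2 The Iterative Procedure and Its Stationary Points

Let $W=(x_1,\dots,x_m)^\tau\ne0$, $l\ge2$ and $n=m+l-1$. The output of a filter $F\in\mathbb R^l$ is $Y=XF$, where $X=X(W)$ is the $n\times l$ matrix with entries $x_{i-j+1}$, and $x_i=0$ for $i\notin\{1,\dots,m\}$. This matrix has rank $l$. Let $L=\operatorname{Im}X$, and let $K$ be the orthogonal projection onto $L$. We write $Y^{p-1}$ for the vector with components $|y_i|^{p-2}y_i$, and $\|\cdot\|$ for the Euclidean norm. The procedure of [2] is

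$$\text{GMED}:\qquad Y_{(0)}\in L,\quad \|Y_{(0)}\|_\infty=1,\qquad Y_{(k+1)}=\frac{KY_{(k)}^{p-1}}{\|KY_{(k)}^{p-1}\|_\infty}. \tag{2.1}$$

Let $\Sigma$ be the Euclidean unit sphere of $L$. For $Z\in\Sigma$ put

$$\varphi(Z)=\frac1p\|Z\|_p^p=\frac1pV_2^p(Z),\qquad T(Z)=\frac{KZ^{p-1}}{\|KZ^{p-1}\|}.$$

Then $Z_k=Y_{(k)}/\|Y_{(k)}\|$ satisfies $Z_{k+1}=T(Z_k)$. The radial projection between the two unit spheres is bi-Lipschitz, so it suffices to study $T$. Stationary points and strict local maximizers are always understood on $\Sigma$, that is, up to the scale of the filter.

**Lemma 2.1.** *The function $\varphi$ is $C^2$, the map $T$ is $C^1$, and they have the following properties.*

(P1) *There is $c>0$ such that, for all $Z\in\Sigma$,*
$$\varphi(TZ)-\varphi(Z)\ge c\|TZ-Z\|^2,\qquad \|TZ-Z\|\ge c\|\operatorname{grad}\varphi(Z)\|.$$

(P2) *If $Z$ is stationary, then $TZ=Z$. For some inner product $\langle\cdot,\cdot\rangle_Z$ on the tangent space, $DT(Z)$ is self-adjoint and positive semidefinite, and*
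$$\operatorname{Hess}\varphi(Z)[U,U]=\langle U,(DT(Z)-I)U\rangle_Z.$$

(P3) *$DT$ is invertible on an open subset of $\Sigma$ of full measure.*

*Proof.* Put $G(Z)=KZ^{p-1}$, $\lambda=\|Z\|_p^p=Z^\tau G(Z)$ and $\mu=\|G(Z)\|$. Then $n^{1-p/2}\le\lambda\le\mu\le1$. So $T$ is well defined, and the smoothness follows from $p>2$. By the convexity of $\|\cdot\|_p^p$,

$$\varphi(TZ)-\varphi(Z)\ge G(Z)^\tau(TZ-Z)=\frac\mu2\|TZ-Z\|^2.$$

Also, $\operatorname{grad}\varphi(Z)=G(Z)-\lambda Z$ is the component of $\mu(TZ-Z)$ orthogonal to $Z$. This proves (P1).

Let $D=\operatorname{diag}(|z_i|^{p-2})$. The derivative $DG(Z)=(p-1)KD$ is self-adjoint and positive semidefinite on $L$. At a stationary point we have $KDZ=G(Z)=\lambda Z$, so $KD$ preserves $L\cap Z^\perp$. On that space

$$DT(Z)=\frac{p-1}{\lambda}KD,\qquad \operatorname{Hess}\varphi(Z)=(p-1)KD-\lambda I. \tag{2.2}$$

This proves (P2), with $\langle U,U\rangle_Z=\lambda\|U\|^2$.

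Finally, suppose that $z_i\neq0$ for every nonzero row $i$ of $X$. This excludes finitely many hyperplanes of $L$, and it makes $DG(Z)$ positive definite. If $U\in L\cap Z^\perp$ and $DT(Z)U=0$, then $DG(Z)U$ is a multiple of $G(Z)=DG(Z)Z/(p-1)$. Hence $U$ is a multiple of $Z$, and $U=0$. This proves (P3). ∎

**Definition 2.1.** *The pair $(W,p)$ is regular if the Hessian of $\varphi$ is nonsingular at every stationary point. Otherwise it is singular.*

From now on $\beta=p-2>0$. For $t\in\mathbb C^n$ put

$$\Delta(a;W,t)=\det\big[X^\tau(a\operatorname{diag}t-I)X\big].$$

**Lemma 2.2.** *The pair $(W,p)$ is singular if and only if there is a real $Y\ne0$ such that, with $t_i=|y_i|^\beta$,*

$$Y\in\operatorname{Im}X,\qquad X^\tau(\operatorname{diag}t-I)Y=0,\qquad \Delta(1+\beta;W,t)=0. \tag{2.3}$$

*Proof.* The first two conditions say that $KY^{p-1}=Y$. Their nonzero solutions are exactly the vectors $Y=\lambda^{-1/\beta}Z$ with $Z$ stationary, and then $\operatorname{diag}t=D/\lambda$. By (2.2), the operator $K((1+\beta)\operatorname{diag}t-I)$ on $L$ equals $\beta I$ on $\mathbb RZ$ and $\lambda^{-1}\operatorname{Hess}\varphi(Z)$ on $L\cap Z^\perp$. The third condition says that this operator is singular. ∎

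## §3 The Nondegeneracy of the Stationary Points

We use four known results. "Definable" refers to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$, in which $(y,p)\mapsto|y|^p$ is definable.

**(O)** (van den Dries and Miller [14].) A definable subset of $\mathbb R^d$ with empty interior is a null set, and it is finite if $d=1$. A definable family of nonempty sets has a definable selection. A definable map on a nonempty open set is analytic on some ball, which can be chosen so that each component has constant sign $+$, $-$ or $0$.

**(A)** (Ax [10, Theorem 3].) Let $g_1,\dots,g_r$ be real analytic functions on a ball, linearly independent over $\mathbb Q$ modulo constants. Then $\operatorname{trdeg}_{\mathbb R}\mathbb R(g,e^g)\ge r+\operatorname{rank}Dg$.

**(K)** (Khovanskii [15]; see [16, Corollary 3.3].) Consider a system of polynomial equations of degree at most 3 in $N$ real variables and their exponentials. Its solution set has at most $2^{C_0N^2}$ connected components, where $C_0$ is an absolute constant.

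**(G)** (Gallinaro [11, Theorem 8.8].) Let $\Lambda\subset\mathbb C^r$ be a linear subspace contained in no proper rational subspace. Let $\mathcal V\subset(\mathbb C^\times)^r$ be an irreducible algebraic variety. Suppose that
$$\dim Q\Lambda+\dim\mathcal V^Q\ge j$$
for every integer $j\times r$ matrix $Q$ of rank $j$, where $\mathcal V^Q$ is the image of $\mathcal V$ under the monomial map $z\mapsto z^Q$. Then $\exp(\Lambda)\cap\mathcal V\neq\emptyset$.

Fields of functions below are subfields of the field of quotients of analytic functions on a ball. Transcendence degrees are over $\mathbb R$ unless another field is indicated.

**Lemma 3.1.** *Let $g=(g_i)$ be finitely many analytic functions of $v$ in a ball of $\mathbb R^d$. If their $\mathbb Q$-span modulo constants has dimension $r$, then*
$$\operatorname{trdeg}\mathbb R(v,g,e^g)\ge r+d.$$

*Proof.* Select $r$ of the $g_i$ that are independent modulo constants. Adjoin successively $c_1v_1,\dots,c_dv_d$, with $c_j\in\mathbb R$ chosen to preserve this independence. Each step excludes only countably many values of $c_j$. The enlarged family has Jacobian rank $d$, so (A) gives transcendence degree at least $r+2d$. Removing the $d$ functions $e^{c_jv_j}$ lowers it by at most $d$. ∎

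**Lemma 3.2.** *Let $y_1,\dots,y_s$ be analytic functions of $\beta$ without zeros on an interval. Put $t_i=|y_i|^\beta$ and $\mathcal F=\mathbb R(y,t)$. Suppose that, for some $\gamma\in\mathbb R$, the only $\mathbb R$-derivation $\delta:\mathcal F\to\mathcal F$ satisfying*

$$\frac{\delta t_i}{t_i}=\gamma\,\frac{\delta y_i}{y_i},\qquad i=1,\dots,s, \tag{3.1}$$

*is $\delta=0$. Then the function $\beta$ is transcendental over $\mathcal F$.*

*Proof.* Put $\xi_i=\log|y_i|$ and $\eta_i=\beta\xi_i=\log t_i$. Consider the rational vectors $(a,b)$ for which $a^\tau\xi+b^\tau\eta$ is constant. Let the rows of the integer matrix $(A_1\ A_2)$ be a basis of them. Let $N\subset\mathbb R^{2s}$ be its kernel, and $r=\dim N$. Then $r$ is the dimension of the $\mathbb Q$-span of the $\xi_i,\eta_i$ modulo constants.

Let $\kappa$ be the nullity of $A_1+\beta A_2$ over the field $\mathbb R(\beta)$. Since $(A_1+\beta A_2)\xi$ is a constant vector, $\xi$ lies in an affine space of dimension $\kappa$ defined over $\mathbb R(\beta)$. Adjoining $\xi$ to $\mathcal F(\beta)$ therefore raises the transcendence degree by at most $\kappa$. By Lemma 3.1,

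$$\operatorname{trdeg}\mathcal F(\beta)\ge r+1-\kappa. \tag{3.2}$$

The $\mathbb R$-derivations of $\mathcal F$ form an $\mathcal F$-vector space of dimension $\operatorname{trdeg}\mathcal F$. The map $\delta\mapsto(\delta y_i/y_i,\ \delta t_i/t_i)_i$ is linear and injective. Its image lies in $N\otimes\mathcal F$, because each row $(a,b)$ of $(A_1\ A_2)$ gives a constant monomial $\prod y_i^{a_i}t_i^{b_i}$.

The vectors of $N$ of the form $(u,\gamma u)$ form a subspace $N_\gamma$. Its dimension is the nullity of $A_1+\gamma A_2$, which is at least $\kappa$. By hypothesis, the image above meets $N_\gamma\otimes\mathcal F$ only in $0$. Hence $\operatorname{trdeg}\mathcal F\le r-\kappa$. Comparison with (3.2) proves the lemma. ∎

**Theorem 3.1.** *For every $W\ne0$, the pair $(W,p)$ is singular for at most $2^{Cn^2}$ exponents $p>2$, where $C$ is an absolute constant.*

*Proof.* Suppose that there are infinitely many such exponents. By (O) and Lemma 2.2, (2.3) has an analytic solution $Y(\beta)\ne0$ on an interval, with constant signs. Let $S$ be its support, and let $\mathcal F$ be generated over $\mathbb R$ by the $y_i,t_i$ with $i\in S$.

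The polynomial $a\mapsto\Delta(a;W,t)$ has coefficients in $\mathcal F$. It is not the zero polynomial, since its value at $0$ is $\det(-X^\tau X)$. Choose $\gamma\in\mathbb R$ with $\Delta(1+\gamma;W,t)\neq0$ in $\mathcal F$.

Let $\delta$ be an $\mathbb R$-derivation of $\mathcal F$ satisfying (3.1) for $i\in S$. Then
$$\delta\big((t_i-1)y_i\big)=\big((1+\gamma)t_i-1\big)\delta y_i$$
for all $i$, both sides being zero when $i\notin S$. Write $Y=XF$ with $F\in\mathcal F^l$. Applying $\delta$ to the second condition of (2.3) gives

$$X^\tau\big((1+\gamma)\operatorname{diag}t-I\big)X\,\delta F=0.$$

Thus $\delta F=0$, $\delta Y=0$ and $\delta t=0$, so that $\delta=0$. By Lemma 3.2, $\beta$ is transcendental over $\mathcal F$. This contradicts $\Delta(1+\beta;W,t)=0$. Hence there are only finitely many singular exponents.

To count them, fix one of the fewer than $3^n$ sign patterns of $Y$. On its support write $y_i=\pm e^{\xi_i}$ and $t_i=e^{\eta_i}$, with $\eta_i=\beta\xi_i$ and $\beta=e^b$. Express the last condition of (2.3) as
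$$KU=U,\qquad K\big((1+\beta)\operatorname{diag}t-I\big)U=0,\qquad \|U\|^2=1.$$
Together with the first two conditions, this is a system as in (K) with $N\le3n+2$. On each connected component $\beta$ takes finitely many values, so it is constant. The number of singular exponents is therefore at most $3^n2^{C_0(3n+2)^2}$. ∎

We now fix $p$ and vary the signal. The method is to carry a hypothetical open set of singular signals, through the complex domain, to a neighbourhood of the unit spike $E=(1,0,\dots,0)^\tau$. For complex data, $\tau$ still denotes transposition without conjugation.

**Lemma 3.3.** *Fix $\beta>0$. If $W\in\mathbb C^m$ is close enough to $E$, then (2.3) has no solution $Y,t\in\mathbb C^n$ with $Y\ne0$ and $|t_i|=|y_i|^\beta$ for all $i$.*

*Proof.* Otherwise take a sequence of solutions with $W\to E$. Then $X\to X_0=\binom{I_l}{0}$. Put $M=\|Y\|_\infty$. Along a subsequence,
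$$Y/M\to\hat Y\in\operatorname{Im}X_0,\qquad t/M^\beta\to\hat t,\qquad |\hat t_i|=|\hat y_i|^\beta.$$
There is $j\le l$ with $|\hat y_j|=|\hat t_j|=1$. The $j$-th equation in the second condition of (2.3), divided by $M$, reads
$$M^\beta\big(\hat t_j\hat y_j+o(1)\big)=\hat y_j+o(1).$$
Hence $M\to1$, so that $Y\to\hat Y$ and $t\to\hat t$. In the limit $(\hat t_i-1)\hat y_i=0$ for $i\le l$, and so $\hat t_i\in\{0,1\}$ for these $i$. Consequently
$$\Delta(1+\beta;W,t)\to\prod_{i\le l}\big((1+\beta)\hat t_i-1\big)\ne0,$$
a contradiction. ∎

**Theorem 3.2.** *For every real $p>2$, the signals $W$ for which $(W,p)$ is singular form a relatively closed null subset of $\mathbb R^m\setminus\{0\}$.*

*Proof.* The set is definable. It is relatively closed, because the unit sphere of filters is compact and the gradient and Hessian depend continuously on $W$. By (O), it suffices to show that its interior is empty.

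Suppose not. Then (2.3) has an analytic solution $Y(W)\ne0$ on a ball with centre $W_0$, with constant signs and support $S$. For $i\in S$ put
$$\xi_i=\log\frac{y_i(W)}{y_i(W_0)},\qquad \eta_i=\beta\xi_i.$$
Let $h=(h_1,\dots,h_r)^\tau$ be a basis of the free abelian group generated by these functions. The $h_j$ vanish at $W_0$, so they are linearly independent over $\mathbb Q$ modulo constants.

There are integer matrices $P_1,P_2$ with $\xi=P_1h$ and $\eta=P_2h$. Hence $h$ takes its values in
$$\Lambda=\{\zeta\in\mathbb C^r: P_2\zeta=\beta P_1\zeta\}.$$
By the independence of the $h_j$, no proper rational subspace contains $\Lambda$. With $z=e^h$ we have

$$y_i=y_i(W_0)\,(z^{P_1})_i,\qquad t_i=t_i(W_0)\,(z^{P_2})_i\qquad(i\in S), \tag{3.3}$$

and $y_i=t_i=0$ for $i\notin S$.

Express $Y\in\operatorname{Im}X$ by the vanishing of the minors of order $l+1$ of $(X\ \,Y)$, and substitute (3.3) in (2.3). This gives a system $\mathcal P(W,z)=0$, polynomial in $W$ and $z^{\pm1}$, which is satisfied by $z=e^{h(W)}$. Its coefficients lie in a countable field $k_0\subset\mathbb R$. If $r=0$, the system holds for all complex $W$, contrary to Lemma 3.3. So assume $r\geq1$.

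Choose $W^*\in\mathbb C^m$ as close to $E$ as Lemma 3.3 requires, with coordinates algebraically independent over $k_0$. The field $\mathbb C$ is algebraically closed and has infinite transcendence degree over $k_0(W^*)$. Therefore the isomorphism $k_0(W)\to k_0(W^*)$ extends to an embedding $k_0(W,z)\to\mathbb C$. Denote the image of $z$ by $z^*$.

Let $k\subset\mathbb C$ be the algebraic closure of $k_0(W^*)$. Let $\mathcal V\subset(\mathbb C^\times)^r$ be the smallest variety defined over $k$ that contains $z^*$. It is irreducible. Since $\mathcal P(W^*,z^*)=0$, the system $\mathcal P(W^*,\cdot)$ vanishes on all of $\mathcal V$.

We check the dimension condition in (G). Let $Q$ be an integer $j\times r$ matrix of rank $j$. Lemma 3.1 gives
$$\operatorname{trdeg}\mathbb R(W,Qh,e^{Qh})\ge j+m.$$
Also $\operatorname{trdeg}\mathbb R(Qh)\le\dim Q\Lambda$, because $Qh$ takes its values in $Q\Lambda$, a subspace defined over $\mathbb R$. Hence

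$$\dim\mathcal V^Q=\operatorname{trdeg}_{k_0(W)}k_0(W,e^{Qh})\ge\operatorname{trdeg}_{\mathbb R(W)}\mathbb R(W,e^{Qh})\ge j-\dim Q\Lambda.$$

By (G) there is $\zeta\in\Lambda$ with $e^\zeta\in\mathcal V$. Define $Y$ and $t$ by (3.3) with $z=e^\zeta$. They satisfy (2.3) at $W^*$, and $Y\neq0$. Since $\beta$ is real and $P_2\zeta=\beta P_1\zeta$, they also satisfy $|t_i|=|y_i|^\beta$. This contradicts Lemma 3.3. ∎

## §4 The Proof of the Convergence

We state the dynamical step in a form that can be used again in §5.

**Lemma 4.1.** *Let $\varphi$ be a definable $C^2$ function on a sphere $\Sigma$ of positive dimension. Let $T:\Sigma\to\Sigma$ be a $C^1$ map satisfying* (P1), *and put $Z_{k+1}=TZ_k$.*

(a) *The sequence $Z_k$ converges to a stationary point $Z_*$.*

(b) *If the Hessian at $Z_*$ is nonsingular, then $\|Z_k-Z_*\|=O(\rho^k)$ for some $\rho<1$.*

(c) *If all stationary points have nonsingular Hessians, and* (P2) *and* (P3) *hold, then $Z_*$ is a strict local maximizer for all $Z_0$ in an open set of full measure.*

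*Proof.* (a) The values $\varphi(Z_k)$ increase to a limit $\varphi_*$. Put $\varepsilon_k=\varphi_*-\varphi(Z_k)$. If some $\varepsilon_k$ vanishes, the sequence is eventually constant by (P1).

Otherwise we use Kurdyka's inequality [17], in the uniform form of [18, Lemma 6]. It provides a continuous concave function $\psi\ge0$ on some $[0,\varepsilon)$, with $\psi'>0$ on $(0,\varepsilon)$, such that
$$\psi'\big(\varphi_*-\varphi(Z)\big)\,\|\operatorname{grad}\varphi(Z)\|\ge1\qquad\text{whenever }0<\varphi_*-\varphi(Z)<\varepsilon.$$
For large $k$, concavity and (P1) give
$$\psi(\varepsilon_k)-\psi(\varepsilon_{k+1})\ge\psi'(\varepsilon_k)(\varepsilon_k-\varepsilon_{k+1})\ge c^2\|Z_{k+1}-Z_k\|.$$
So the steps are summable and $Z_k$ converges. In both cases the limit is stationary by (P1).

(b) For large $k$, Taylor's formula, the nonsingularity of the Hessian and (P1) give
$$\varepsilon_k\le C_1\|Z_k-Z_*\|^2\le C_2\|\operatorname{grad}\varphi(Z_k)\|^2\le C_3(\varepsilon_k-\varepsilon_{k+1}).$$
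Thus $\varepsilon_k$ decreases geometrically. So do the steps, since $c\|Z_{k+1}-Z_k\|^2\le\varepsilon_k$.

(c) The stationary points are isolated, hence finite in number. At a local maximizer, the eigenvalues of $DT$ lie in $[0,1)$ by (P2). Such a point is attracting, so its basin is open.

At any other stationary point, (P2) splits the tangent space orthogonally into invariant subspaces $E_+\ne0$ and $E_-$. The eigenvalues of $DT$ are at least some $a>1$ on $E_+$, and lie in $[0,1)$ on $E_-$. Use local coordinates and the norm $\max(\|d_+\|,\|d_-\|)$. Choose a ball on which $T$ differs from its linear part by a map with Lipschitz constant $\omega<(a-1)/2$.

Let $d$ be the difference of two points whose orbits stay in this ball, and let $d'$ be the difference of their images. If $\|d_+\|\ge\|d_-\|$, then
$$\|d'_+\|\ge(a-\omega)\|d_+\|\ge(1+\omega)\|d_+\|\ge\|d'_-\|.$$
By induction the differences grow geometrically, which is impossible unless $d=0$. Hence the points whose orbits stay in the ball form a Lipschitz graph over a subset of $E_-$. This is a null set.

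By (P3), preimages of null sets under $T$ are null. Every orbit converging to the stationary point eventually stays in the ball. So its initial point lies in a countable union of null sets. Together with (a), this proves (c). ∎

Lemmas 2.1 and 4.1 and Theorems 3.1 and 3.2 now give the main result.

**Theorem 4.1** (Convergence of the GMED iteration to a local maximizer). *Let $W\ne0$ and $p>2$. Every sequence (2.1) converges to a stationary point $Y_*$ of $V_2^p$. If $(W,p)$ is regular, then:*

(i) *for every initial point, $\|Y_{(k)}-Y_*\|=O(\rho^k)$ for some $\rho<1$;*

(ii) *for all initial points in an open set of full measure, $Y_*$ is a strict local maximizer.*

*For each real $p>2$, the pair $(W,p)$ is regular for all $W$ in an open set of full measure. For each $W\neq0$, it is regular for all but at most $2^{Cn^2}$ exponents $p>2$.*

The next example shows that regularity cannot be dropped from (i) or (ii). In particular, the MED algorithm itself can miss every maximizer with positive probability.

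**Example 4.1.** Take $p=4$, $l=2$ and
$$W=(2,1,-1,1,1,-1,0,1,0,1,0,1)^\tau.$$
Then
$$\sum x_i^2=12,\qquad\sum x_ix_{i-1}=0,\qquad\sum x_i^4=24,$$
$$\sum x_i^3x_{i-1}=0,\qquad\sum x_i^2x_{i-1}^2=8,\qquad\sum x_ix_{i-1}^3=6.$$
So $X^\tau X=12I$ and $\|XF\|_4^4=24\big[(f_1^2+f_2^2)^2+f_1f_2^3\big]$. For $F=(\cos\theta,\sin\theta)^\tau$,
$$V_2^4=\tfrac16\big(1+\cos\theta\,\sin^3\theta\big).$$
Thus $\theta=0$ is a stationary point of inflection.

The next filter is a positive multiple of $\nabla_F\|XF\|_4^4$. The slope $s=f_2/f_1$ therefore obeys
$$s_{k+1}=s_k\,\frac{4+3s_k+4s_k^2}{4+4s_k^2+s_k^3}=s_k+\frac{s_k^2(3-s_k^2)}{4+4s_k^2+s_k^3}.$$
If $-\sqrt3<s_k<0$, then $s_k<s_{k+1}<0$. Hence $s_k\to0$ whenever $-\sqrt3<s_0<0$, that is, for one third of all initial directions. Moreover $1/s_{k+1}-1/s_k\to-3/4$, so $s_k\sim-4/(3k)$.

## §5 The Case of Several Traces

Wiggins [1] applies one filter to several traces. Let $W_1,\dots,W_J$ be nonzero signals with convolution matrices $X_j$. Put $\nu_j=\|X_jF\|$, $V_j=V_2^p(X_jF)$, and
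$$A(F)=\sum_jV_j\nu_j^{-2}X_j^\tau X_j,\qquad B(F)=\sum_j\nu_j^{-p}X_j^\tau(X_jF)^{p-1}.$$
In this section $\varphi=\frac1p\sum_jV_j$, so that $\nabla\varphi=B-AF$. On the unit sphere of $\mathbb R^l$ the iteration is

$$F_{k+1}=T(F_k),\qquad T(F)=\frac{A(F)^{-1}B(F)}{\|A(F)^{-1}B(F)\|}. \tag{5.1}$$

It is well defined because $F^\tau B=\sum V_j>0$. For $p=4$ it is Wiggins' algorithm, and for $J=1$ it is GMED.

**Lemma 5.1.** *The map (5.1) satisfies* (P1) *and* (P2) *for every $p>2$. It satisfies* (P3) *for all but finitely many $p>2$.*

*Proof.* Fix $j$. Let $Y=X_jF$ and $Y'=X_jF'$, where $F'\ne0$. Put $R=\|Y\|_p/\|Y\|$, define $R'$ in the same way, and let $\sigma=\|Y\|_p/\|Y\|^2$. Then
$$\frac{R'^p-R^p}{p}\ge\frac{R^{p-2}}2\,(R'^2-R^2),\qquad R'^2\ge2\sigma\|Y'\|_p-\sigma^2\|Y'\|^2,\qquad\|Y'\|_p\ge\frac{(Y^{p-1})^\tau Y'}{\|Y\|_p^{p-1}}.$$
These follow from convexity, from completing a square (the quadratic transform of [19]), and from Hölder's inequality. All three are equalities at $F'=F$. Combining them and summing over $j$, we obtain

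$$\varphi(F')\ge\varphi(F)+\nabla\varphi(F)^\tau(F'-F)-\tfrac12(F'-F)^\tau A(F)(F'-F). \tag{5.2}$$

Put $d=A^{-1}\nabla\varphi$, so that $TF=(F+d)/\|F+d\|$. Then $\|TF-F\|\le2\|d\|$, and (5.2) gives $\varphi(TF)-\varphi(F)\ge\frac12d^\tau Ad$. Since $\nabla\varphi\perp F$, we also have
$$\nabla\varphi^\tau(TF-F)=\frac{\nabla\varphi^\tau A^{-1}\nabla\varphi}{\|F+d\|}.$$
As $A$, $A^{-1}$ and $d$ are bounded on the sphere, (P1) follows.

At a stationary point, $F\mapsto F+d$ has derivative $I+A^{-1}\nabla^2\varphi$. This operator is self-adjoint in the inner product given by $A$, and positive semidefinite by (5.2). It fixes $F$, because $\nabla^2\varphi\,F=0$ by homogeneity. The map it induces on $\mathbb R^l/\mathbb RF$ is $DT(F)$. This proves (P2).

The nonzero rows of the $X_j$ define hyperplanes that cut the sphere into finitely many open chambers. On each chamber, the squared Jacobian of $T$ is definable and analytic in $(F,p)$ for $p>1$. At $p=2$ it equals $1$, since then $B=AF$. At a fixed point of each chamber it therefore vanishes for only finitely many $p$. For every other $p$ it is a nonzero analytic function on each chamber, and (P3) follows. ∎

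**Lemma 5.2.** *For all but finitely many $p>2$, every stationary point of $\varphi$ on the sphere has a nonsingular Hessian.*

*Proof.* Otherwise, by (O), there is an analytic branch $F(\beta)$ of degenerate stationary points in an affine chart where one coordinate of $F$ equals $1$. We take derivatives in this chart. Let $u$ be the concatenation of the unit vectors $u^{(j)}=X_jF/\nu_j$, and let $t_i=|u_i|^\beta$. We may assume that the $u_i$ have constant signs along the branch. Then

$$\sum_it_iu_i\nabla u_i=0,\qquad\det\big((1+\beta)H_1+H_0\big)=0, \tag{5.3}$$

where $H_1=\sum t_i\nabla u_i\nabla u_i^\tau$ is positive semidefinite and $H_0=\sum t_iu_i\nabla^2u_i$.

We claim that $H_0$ is negative definite on $\operatorname{Ker}H_1$. Let $h\ne0$ lie in this kernel, and denote derivatives along $h$ by primes. Then $u_i'=0$ whenever $u_i\neq0$. Write $v=u^{(j)}$ and $\nu=\nu_j$. Since $\nu v=X_jF$ is linear in $F$,
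$$\nu''v+2\nu'v'+\nu v''=0.$$
The inner product with the unit vector $v$ gives $\nu''=\nu\|v'\|^2$. The inner product with $v^{p-1}$ then gives
$$(v^{p-1})^\tau v''=-V_j\|v'\|^2.$$
Here $v'\ne0$, because $h$ is not a multiple of $F$. Summing over $j$ proves the claim.

It follows that $a\mapsto\det(aH_1+H_0)$ is not the zero polynomial. Indeed, its leading coefficient is the product of the determinants of $H_1$ on $\operatorname{Im}H_1$ and of the form $H_0$ on $\operatorname{Ker}H_1$.

Let $\mathcal F=\mathbb R(u,t)$, taken along the branch. It contains $F/\nu_j=(X_j^\tau X_j)^{-1}X_j^\tau u^{(j)}$. As one coordinate of $F$ is $1$, it contains $\nu_j$ and $F$, and hence the entries of $H_0$ and $H_1$. Choose $\gamma\in\mathbb R$ with $\det((1+\gamma)H_1+H_0)\neq0$ in $\mathcal F$.

Let $\delta$ be an $\mathbb R$-derivation satisfying (3.1) for the nonzero $u_i$. The chain rule holds for $\delta$ on rational functions of $F$ and the $\nu_j$, because $\nu_j^2=\|X_jF\|^2$. Applying $\delta$ to the first equation of (5.3) therefore gives
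$$\big((1+\gamma)H_1+H_0\big)\delta F=0.$$
So $\delta F=0$, and hence $\delta=0$. By Lemma 3.2, $\beta$ is transcendental over $\mathcal F$. This contradicts the second equation of (5.3). ∎

Lemmas 4.1, 5.1 and 5.2 give the following.

**Theorem 5.1.** *For any nonzero traces and any $p>2$, every sequence (5.1) increases $\sum_jV_j$ monotonically and converges to a stationary point. For all but finitely many $p>2$, the exceptions depending on the traces and on $l$, the convergence is linear from every initial filter, and the limit is a strict local maximizer for an open set of initial filters of full measure.*

We have not proved the analogue of Theorem 3.2, with $p$ fixed, for several traces.

## References

[1] R. A. Wiggins, Minimum entropy deconvolution, *Geoexploration*, **16** (1978), 21–35.

[2] Tang Jin and Wang Cheng-shu, The global convergence of the GMED iterative algorithm, *J. Comput. Math.*, **9** (1991), 125–133.

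[3] D. W. Boyd, The power method for $\ell^p$ norms, *Linear Algebra Appl.*, **9** (1974), 95–101.

[4] M. Journée, Yu. Nesterov, P. Richtárik and R. Sepulchre, Generalized power method for sparse principal component analysis, *J. Mach. Learn. Res.*, **11** (2010), 517–553.

[5] A. Uschmajew, A new convergence proof for the higher-order power method and generalizations, arXiv:1407.4586.

[6] J. Kileel and J. M. Pereira, Subspace power method for symmetric tensor decomposition, arXiv:1912.04007.

[7] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, First-order methods almost always avoid strict saddle points, *Math. Program.*, **176** (2019), 311–337.

[8] S. Hu and G. Li, Convergence rate analysis for the higher order power method in best rank one approximations of tensors, *Numer. Math.*, **140** (2018), 993–1031.

[9] S. Hu, Nondegeneracy of eigenvectors and singular vector tuples of tensors, arXiv:2104.05900.

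[10] J. Ax, On Schanuel's conjectures, *Ann. of Math.*, **93** (1971), 252–268.

[11] F. Gallinaro, Exponential sums equations and tropical geometry, *Selecta Math.*, **29** (2023); arXiv:2203.13767.

[12] M. Bays, J. Kirby and A. J. Wilkie, A Schanuel property for exponentially transcendental powers, *Bull. London Math. Soc.*, **42** (2010), 917–922.

[13] C. Améndola and J. I. Rodriguez, A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite, arXiv:2608.28558.

[14] L. van den Dries and C. Miller, On the real exponential field with restricted analytic functions, *Israel J. Math.*, **85** (1994), 19–56.

[15] A. G. Khovanskii, *Fewnomials*, American Mathematical Society, 1991.

[16] A. Gabrielov and N. Vorobjov, Complexity of computations with Pfaffian and Noetherian functions, in *Normal Forms, Bifurcations and Finiteness Problems in Differential Equations*, Kluwer, 2004, 211–250.

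[17] K. Kurdyka, On gradients of functions definable in o-minimal structures, *Ann. Inst. Fourier*, **48** (1998), 769–783.

[18] J. Bolte, S. Sabach and M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, *Math. Program.*, **146** (2014), 459–494.

[19] K. Shen and W. Yu, Fractional programming for communication systems, Part I: Power control and beamforming, *IEEE Trans. Signal Process.*, **66** (2018), 2616–2630.
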